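# Measurement-Induced Phase Transition in a Solvable Model of Many-Body Chaos and the Random-Field Membrane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerbino, Giachetti, Le Doussal and De Luca found a measurement-induced phase transition in the Bayesian estimation of one chaotic degree of freedom, represented by a tree. At its critical point the observer's entropy grows as $\sqrt t$. We ask what becomes of this law when many degrees of freedom interact. We couple trees on a $d$-dimensional lattice so that a discrepancy between two histories fills its future light cone and never heals, and we map the mean entropy to the ground state of a membrane in a random field. For measurements whose log-likelihood ratio has an exponential moment, and for times up to the linear size, we prove that the threshold is that of the tree while the critical behavior changes. In a chain, the critical entropy density is asymptotic to $\kappa\sigma(\ln t)^{3/4}$, where $\sigma^2$ is the variance of the log-likelihood ratio and $\kappa$ is universal. For $d\ge2$ it stays bounded. For Gaussian measurements, the observer's knowledge nevertheless lags behind the system by a time that diverges at the transition.

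---

***Introduction —*** An observer of a chaotic system loses information through the dynamics and regains it by measuring. In Ref. [1] this competition was solved for one degree of freedom, whose possible histories form a Cayley tree. The entropy of the observer's estimate grows linearly when measurements are weak and saturates when they are strong. At the measurement-induced phase transition (MIPT) in between, it grows as $\sqrt t$.

The tree has no spatial extent. In an extended system, uncertainty created at one site spreads to its neighbors, where it can also be detected. Does the critical law survive when sites share their measurements in this way?

Related work treats a single monitored walker [2,3], damage spreading and automata under measurement [4,5], and replica field theories of Bayesian inference [6]. An Imry–Ma argument was used in Ref. [7] for shallow random quantum codes near capacity. To our knowledge, the critical entropy of a spatially extended version of Ref. [1] has not been determined.

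In this Letter we solve such a version by mapping it to a membrane in space-time whose slope is limited by the light cone. The membrane problem is related to up-right matching [8], and the exponent $3/4$ that we meet is the one found there [9–11]. Otto, Palmieri and Wagner proved that a limiting amplitude exists when the slope constraint is replaced by a bound on the Dirichlet energy [12]. That problem has since been connected to an isotropic isoperimetric problem and to min-max matching [13]. Our multiscale estimates follow the strategy of Refs. [10,12,14], but use none of their theorems. We obtain the critical entropy of the chain with its amplitude and its finite-size crossover, and a transition of a different kind for $d\ge2$.

***The model —*** Consider a periodic cubic lattice with $V=L^d$ sites and graph distance $|i-j|$. At each event $u=(i,\tau)$, $1\le\tau\le t$, chaos amplifies one more digit $m_u\in\{1,\dots,K\}$ of the initial condition, with $K\ge2$. The digits are independent and uniform. The new state of site $i$ records this digit and the previous states of $i$ and its neighbors. Equivalently, the state $x_u(m)$ is the list of digits in the past cone
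$$\{(j,\tau'):\ |i-j|\le\tau-\tau'\}.$$
For one site this is the tree of Ref. [1]. As on the tree, histories never recombine: if they differ at $u$, their states differ throughout the future cone of $u$.

The measurements are also those of Ref. [1]. For each event $u$ and each possible state $x$, a detector returns a reading $a_{u,x}$. Given the history $m$, the readings are independent, with density $P_1$ if $x=x_u(m)$ and $P_0$ otherwise, where $P_1\ll P_0$. With $B=P_1/(KP_0)$, the posterior probability of a history $m'$ is $z(m')/Z$, where
$$z(m')=\prod_u B\big(a_{u,x_u(m')}\big),\qquad Z=\sum_{m'}z(m').$$
The states at time $t$ determine all digits. The Shannon entropy $S_t$ of this posterior is therefore the observer's uncertainty about the present state.

We write $\langle\cdot\rangle$ for the full average and $\langle\cdot\rangle_{0,1}$ for averages under $P_{0,1}$. The parameters are
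$$v=\langle\ln B\rangle_1=D_{\rm KL}(P_1\|P_0)-\ln K,\qquad \sigma^2=\langle(\ln B)^2\rangle_1-v^2 .$$
Throughout we assume that, for a fixed $\theta>0$,
$$\sigma\ge\theta,\qquad \big\langle e^{\theta|\ln B|}\big\rangle_1\le2. \tag{1}$$
Subject to (1), $P_0$ and $P_1$ may vary with $L$ and $t$. Positive constants $c,C$ and all error terms depend only on $d,K,\theta$. The *Gaussian case* is $P_0=\mathcal N(0,1)$, $P_1=\mathcal N(\mu,1)$, for which $v=\mu^2/2-\ln K$ and $\sigma=\mu$.

Averaging the surprise of the true history $m$ gives
$$\langle S_t\rangle=\Big\langle\ln\frac{Z}{z(m)}\Big\rangle=\langle\ln Z\rangle-vVt. \tag{2}$$
Here $\langle\ln Z\rangle\ge0$ is the relative entropy of the record with respect to pure noise. Hence the excess entropy
$$\Delta S:=\langle S_t\rangle-Vt\max(-v,0)$$
is nonnegative.

***Mapping to a membrane —*** The set of events at which two histories have different states contains the future cone of each of its points. The sets with this property are exactly
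$$U_h=\{(i,\tau):\tau>t-h(i)\},\qquad h\in H,$$
where $H$ consists of the functions with values in $\{0,\dots,t\}$ and $|h(i)-h(j)|\le|i-j|$. We call $h$ a membrane. Counting along a spanning tree gives
$$\ln|H|\le V\ln3+\ln(t+1).$$
The readings on the true history define a random field $\eta_u=-\ln B(a_{u,x_u(m)})$. It is i.i.d., with mean $-v$ and variance $\sigma^2$. Put $\eta(h)=\sum_{u\in U_h}\eta_u$.

**Theorem 1.** *For all $d,L,t$,*
$$\Big|\langle S_t\rangle-\big\langle\max_{h\in H}\eta(h)\big\rangle\Big|\le\ln|H|. \tag{3}$$

*Proof.* Condition on $m$ and on the readings of the occupied states. Suppose that the states of $m'$ differ from those of $m$ exactly on $U_h$. Since $\langle B\rangle_0=1/K$, the conditional mean of $z(m')/z(m)$ is $K^{-|U_h|}e^{\eta(h)}$. There are at most $K^{|U_h|}$ such histories. Jensen's inequality in (2) gives
$$\langle S_t\rangle\le\Big\langle\ln\sum_he^{\eta(h)}\Big\rangle\le\big\langle\max_h\eta(h)\big\rangle+\ln|H|.$$

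For the converse, set
$$Z_h=\sum_{m'=m\text{ off }U_h}\ \prod_{u\in U_h}B\big(a_{u,x_u(m')}\big).$$
These histories have the true states off $U_h$, so $Z/z(m)\ge Z_he^{\eta(h)}$ for every $h$. Given the digits off $U_h$, the density of the readings in $U_h$ with respect to pure noise is $Z_h$. Thus $\langle1/Z_h\rangle\le1$, a device familiar from coding converses [15]. It follows that
$$\langle S_t\rangle\ge\big\langle\max_h\eta(h)\big\rangle-\Big\langle\ln\sum_hZ_h^{-1}\Big\rangle\ge\big\langle\max_h\eta(h)\big\rangle-\ln|H|.\qquad\square$$

The entropy is thus set by the region in which the production of digits most exceeds the information collected. For one site, the maximum in (3) is that of a random walk, which accounts for the $\sqrt t$ law.

***Entropy growth rate —*** Let $W_i$ be independent standard Brownian motions, and for $w\ge0$ define
$$G(w)=\Big\langle\max_{h\in H}\sum_i\big(W_i(h(i))-wh(i)\big)\Big\rangle .$$
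In the End Matter (EM) we deduce from (3) that, for $0<\beta\le c$ and $\sigma_\pm=\sigma(1\pm C\beta)$,
$$\sigma_-G\Big(\frac{|v|}{\sigma_-}\Big)-\frac{2\ln|H|}\beta\ \le\ \Delta S\ \le\ \sigma_+G\Big(\frac{|v|}{\sigma_+}\Big)+\frac{2\ln|H|}\beta. \tag{4}$$
For each $h$, the exponential of $2w$ times the sum in $G$ has mean one. Hence $G(w)\le\ln|H|/(2w)$, and
$$0\le\Delta S/V\le C/|v|\qquad(v\ne0,\ t\le L). \tag{5}$$
The entropy density grows at rate $|v|$ for $v<0$ and stays bounded for $v>0$. The MIPT lies at $v=0$ in every dimension.

***Critical regime —*** Let $W(f,g)$ be the integral of planar white noise over the region between the graphs of $f$ and $g$, counted with the sign of $f-g$. Define
$$\Gamma_b=\Big\langle\sup_\varphi W(\varphi,0)\Big\rangle,\qquad \kappa=2^{-1/4}\lim_{b\to\infty}\frac{\Gamma_b}{(\ln b)^{3/4}}. \tag{6}$$
The supremum runs over continuous $\varphi$ on $[0,1]$ that vanish at both ends, are affine on $b$ equal intervals, and satisfy $\int\varphi'^2\le1$. We also need the scaling function of Ref. [1],
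$$\mathcal S(r)=\big(\tfrac12+r^2\big)\operatorname{erf}r-r^2+\frac{r\,e^{-r^2}}{\sqrt\pi}.$$

**Theorem 2.** *Assume (1). The limit in (6) exists and $0<\kappa<\infty$.*

*(a) Let $d=1$. As $R=\min(t,L,1/|v|)\to\infty$,*
$$\Delta S=(1+o(1))\left[\kappa\sigma L(\ln R)^{3/4}+\frac{\sigma^2}{|v|}\,\mathcal S\Big(|v|\sqrt{\tfrac{Lt}{2\sigma^2}}\Big)\right]+O\big(L\ln(2+t/L)\big). \tag{7}$$
*The $o(1)$ is $O((\ln\ln R)^{-1/4})$. At $v=0$ the second term in brackets means $\sigma\sqrt{2Lt/\pi}$.*

*(b) Let $d\ge2$ and $t\le L$. Then $0\le\Delta S/V\le C$, uniformly in $v$.*

The proof is in the EM. For a chain with $L\ge t$, only the first term of (7) matters:
$$\frac{\langle S_t\rangle}L\sim\begin{cases}\kappa\sigma\,(\ln t)^{3/4},&v=0,\ t\to\infty,\\[2pt] \kappa\sigma\,\big(\ln\frac1v\big)^{3/4},&v\downarrow0,\ t\ge1/v.\end{cases} \tag{8}$$
These replace the laws $\sigma\sqrt{2t/\pi}$ and $\sigma^2/2v$ of the tree. The law of the tree returns as a finite-size effect. At $v=0$ and $t\ge L\to\infty$, Eq. (7) gives
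$$\langle S_t\rangle\sim\sigma\Big(\kappa L(\ln L)^{3/4}+\sqrt{2Lt/\pi}\Big),$$
so the chain behaves as a single tree once $t\gg L(\ln L)^{3/2}$.

The proof builds the membrane from coarse to fine scales. Dividing a straight piece into $b$ pieces, with mean-square change of slope $e$, gains $\Gamma_be^{1/4}$ per unit length. The successive slopes $s$ form a martingale that the light cone confines to $[-1,1]$. When $j$ divisions remain, the asymptotically best choice is $e=(1-s^2)^2/2j$. The total gain from $J\simeq\ln R/\ln b$ divisions is then $2^{-1/4}\Gamma_bJ^{3/4}$.

***Lag of the observer —*** For $d\ge2$ the entropy density stays bounded up to and including the critical point. To see what does diverge, draw a history from the posterior, and let $U_h$ be the set where its states are wrong. The mean depth $\mathcal T=\langle h(i)\rangle$ measures how far the observer's knowledge lags behind the present.

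**Theorem 3.** *In the Gaussian case, let $v\downarrow0$ with $L\ge t\ge1/v$. Then*
$$\mathcal T=v^{-1+o(1)}\quad(d=1),\qquad c\Big(\ln\frac1v\Big)^{\frac1{d+1}}\le\mathcal T\le\frac Cv\quad(d\ge2). \tag{9}$$

*Proof.* Let $p_u$ be the posterior law of $x_u$. Then
$$V\mathcal T=\sum_u\Big\langle1-\sum_xp_u(x)^2\Big\rangle \tag{10}$$
is the minimum mean-square error for the vector of occupation numbers. In a Gaussian channel this error is nonincreasing in $\mu^2$, and equals twice the derivative of the mutual information with respect to $\mu^2$ [16]. Thus $\mathcal T$ is nonincreasing in $v$, and
$$\mathcal T=-\partial_v\langle S_t\rangle/V .$$
Integrating over $[v/2,v]$ and using Theorem 2 gives $\mathcal T\le C/v$ for $d\ge2$, and $\mathcal T\le Cv^{-1}(\ln\frac1v)^{3/4}$ for $d=1$.

For $d=1$ and fixed $\epsilon\in(0,1)$, the integral of $\mathcal T$ over $[v,v^{1-\epsilon}]$ diverges by (8). Hence $\mathcal T\ge v^{-1+\epsilon}$ for small $v$. The lower bound for $d\ge2$ is proved in the EM. $\square$

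For comparison, the relaxation time of the tree is of order $v^{-2}$ [1].

***Conclusions —*** Coupling the trees of Ref. [1] through a light cone preserves their threshold and changes their critical behavior. The critical entropy density grows as $\sqrt t$ for one site and as $(\ln t)^{3/4}$ for a long chain. In higher dimensions it stays bounded, although in the Gaussian case the lag diverges.

We have no closed form for $\kappa$, and the bounds (9) do not determine the rate of divergence for $d\ge2$. Our proofs also use the fact that errors never heal. It would be interesting to know what remains true for coupled maps observed at finite resolution, where they can.

## References

[1] F. Gerbino, G. Giachetti, P. Le Doussal and A. De Luca, Phys. Rev. Research **7**, 033105 (2025); arXiv:2501.00547.

[2] S. W. P. Kim and A. Lamacraft, Phys. Rev. E **111**, 024135 (2025).

[3] T. Jin and D. G. Martin, Phys. Rev. Lett. **129**, 260603 (2022); F. Gerbino, G. Giachetti, P. Le Doussal and A. De Luca, arXiv:2609.28655.

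[4] J. Willsher, S.-W. Liu, R. Moessner and J. Knolle, Phys. Rev. B **106**, 024305 (2022).

[5] A. Pizzi, D. Malz, A. Nunnenkamp and J. Knolle, arXiv:2204.03016.

[6] A. Nahum and J. L. Jacobsen, arXiv:2504.01264.

[7] M. J. Gullans, S. Krastanov, D. A. Huse, L. Jiang and S. T. Flammia, Phys. Rev. X **11**, 031066 (2021).

[8] R. M. Karp, M. Luby and A. Marchetti-Spaccamela, Proc. 16th STOC, 289 (1984).

[9] P. W. Shor, Combinatorica **6**, 179 (1986).

[10] T. Leighton and P. Shor, Combinatorica **9**, 161 (1989).

[11] W. T. Rhee and M. Talagrand, Trans. Amer. Math. Soc. **307**, 109 (1988).

[12] F. Otto, M. Palmieri and C. Wagner, arXiv:2503.12471; see also F. Otto and M. Palmieri, arXiv:2604.27519.

[13] X. Cheng, F. Otto and M. Palmieri, arXiv:2609.08726; X. Cheng, F. Otto, M. Palmieri and A. Wachtel, arXiv:2609.08680.

[14] J. Ding and M. Wirth, Duke Math. J. **172**, 1781 (2023).

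[15] S. Verdú and T. S. Han, IEEE Trans. Inf. Theory **40**, 1147 (1994).

[16] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).

[17] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes* (Springer, 1996), Sec. 2.2 and App. A.2.

[18] S. Chatterjee, arXiv:math/0508213.

---

# End Matter

We use three standard facts [17] about a separable centered Gaussian process $X$, with distance $D(x,y)=\langle(X_x-X_y)^2\rangle^{1/2}$ and covering numbers $\mathcal N(r)$.

- *Dudley's bound:* $\big\langle\sup_{D(x,y)\le\delta}|X_x-X_y|\big\rangle\le C\int_0^\delta\sqrt{\ln\mathcal N(r)}\,dr$.
- *Concentration:* if $\sup X$ is finite and all variances are at most $s^2$, then $\sup X$ deviates from its mean by more than $rs$ with probability at most $2e^{-r^2/2}$.
- *Sudakov–Fernique:* increasing all the distances does not decrease $\langle\sup X\rangle$.

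## A. Proof of Eq. (4)

We apply Lindeberg's replacement method, in the spirit of Ref. [18], to $F=\beta^{-1}\ln\sum_he^{\beta\eta(h)}$. This quantity lies between $\max_h\eta(h)$ and $\max_h\eta(h)+\ln|H|/\beta$.

As a function of one centered variable $y=\eta_u+v$, it has the form $\phi(y)=\beta^{-1}\ln(A+A'e^{\beta y})$ with $A,A'>0$. Thus $\phi''>0$ and $|\phi'''|\le\beta\phi''$. For a centered variable $Y$, Taylor's formula gives
$$\tfrac12\phi''(0)\langle Y^2e^{-\beta|Y|}\rangle\le\langle\phi(Y)\rangle-\phi(0)\le\tfrac12\phi''(0)\langle Y^2e^{\beta|Y|}\rangle .$$
By (1), both bounds equal $\frac12\phi''(0)\langle Y^2\rangle(1+O(\beta))$ for $Y=\eta_u+v$. The same holds for Gaussians of comparable variance.

So replacing $\eta_u$ by $\mathcal N(-v,\sigma_+^2)$ increases $\langle F\rangle$, and replacing it by $\mathcal N(-v,\sigma_-^2)$ decreases it. Doing this one event at a time and using (3) proves (4) for $v\ge0$.

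For $v<0$, write $\eta(h)$ as the sum over all events, whose mean is $|v|Vt$, plus the sum of $-\eta_u$ over the complement of $U_h$. Time reversal maps this complement to $U_{t-h}$, and $-\eta_u$ has mean $-|v|$. This is the previous case.

## B. Dimensions $d\ge2$

For an integer $1\le r\le t\le L$, divide the lattice into $\lceil L/r\rceil^d$ boxes of side at most $r$. Record $\lfloor h/r\rfloor$ at the lowest corner of each box. Adjacent values differ by at most one, so the number of records is at most
$$(t/r+1)\,3^{\lceil L/r\rceil^d}\le e^{C(L/r)^d}.$$
Two membranes with the same record differ by at most $Cr$ everywhere, so their distance is $D\le C\sqrt{rV}$. Dudley's bound gives
$$G(w)\le G(0)\le C\sqrt{V\ln|H|}+CV\sum_{r=1,2,4,\dots}r^{(1-d)/2}\le CV.$$
Equation (4) with a fixed $\beta$ proves Theorem 2(b).

## C. Multiscale estimates for the chain

In Secs. C–E, put
$$R=\min(t,L,1/w),\qquad n=\ln R,\qquad \Lambda=\ln(2+t/L),\qquad \gamma_b=\Gamma_b/(\ln b)^{3/4}.$$
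Take white noise on $(\mathbb R/L\mathbb Z)\times\mathbb R$, and identify $h\in H$ with the step function equal to $h(i)$ on $[i,i+1)$. Then
$$G=\Big\langle\max_h\Big(W(h,0)-w\int h\Big)\Big\rangle .$$
Note that $W(f,g)+W(g,k)=W(f,k)$, and that $W(f,g)$ has variance $\int|f-g|$. Let $G_{\rm flat}$ be the same mean maximum over real constants $y\in[0,t]$.

**Proposition.** *For large $n$ and every integer $b$ with $n^{1/8}\le b\le n^{1/4}$,*
$$\big|G-G_{\rm flat}-2^{-1/4}\gamma_bLn^{3/4}\big|\le CL\Big((1+\gamma_b)\frac{n^{3/4}}{(\ln n)^{1/4}}+\Lambda\Big). \tag{C1}$$

The proof ends in Sec. E. We call a term *negligible* if its mean absolute value is bounded by the right side of (C1). We write $[f]=L^{-1}\int f$ for the average over the ring.

*Scales.* At level $j=0,\dots,J$, divide the ring into $N_j=\lceil2L/R\rceil b^{J-j}$ blocks of length $\ell_j=L/N_j$, starting at the origin. Choose $J$ so that $1\le\ell_0<b$. Then
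$$R/3\le\ell_J\le R/2,\qquad J\ln b=n+O(\ln n),\qquad J\asymp n/\ln n .$$

*Rounding.* Let $\mathcal P_j$ be the set of 2-Lipschitz functions with values in $[-t,t]$ that are affine on the blocks of level $j$. Round their node values down to multiples of $\rho\ell_j$, where $0<\rho\le4$. Counting the first value and the increments, the number of possible results is at most
$$\Big(\frac{2t}{\rho\ell_j}+2\Big)\Big(\frac4\rho+3\Big)^{N_j}\le\exp\big(CN_j\ln(8/\rho)+\Lambda\big). \tag{C2}$$
Let $\omega_j(\rho)$ be the supremum of $|W(f,g)|$ over $f,g\in\mathcal P_j$ with $\|f-g\|_\infty\le\rho\ell_j$. Dudley's bound and (C2) give
$$\langle\omega_j(\rho)\rangle\le CL\sqrt{\rho\Lambda\ln(8/\rho)}. \tag{C3}$$

*One refinement.* Fix $j\ge1$. A *budget* is a function $e\ge0$ that is constant on each block of level $j$. A continuous function $\varphi$ is *admissible* for $e$ if:

- it is affine on the blocks of level $j-1$;
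- it vanishes at the nodes of level $j$;
- the mean of $\varphi'^2$ on each block of level $j$ is at most $e$.

On each block this implies
$$|\varphi|\le\ell_j\sqrt e,\qquad|\varphi'|\le\sqrt{be}. \tag{C4}$$
Let $Y_j(g,e)$ be the supremum of $W(g+\varphi,g)$ over admissible $\varphi$. It splits into a sum over blocks. For deterministic $g$, shearing by $g$ preserves the law of the noise. Dilating the axes by $\ell_j$ and $\ell_j\sqrt e$ multiplies $W$ by $\ell_je^{1/4}$. Therefore
$$\langle Y_j(g,e)\rangle=L\Gamma_b[e^{1/4}].$$
By (C4), all the variances involved are at most $L^2[e]^{1/2}/N_j$.

*Uniformity.* We will need curves and budgets that depend on the noise. Put $q=\lceil n^4\rceil$, and let $\bar g$ be the rounding of $g\in\mathcal P_j$ with $\rho=1/q$. Restrict the values of budgets to $\{0,1/q,\dots,1\}$. By (C2), there are at most $\exp(CN_j\ln n+\Lambda)$ pairs $(\bar g,e)$. Concentration and a union bound give a random variable $\chi_j$ such that, for all these pairs simultaneously,
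$$\big|Y_j(\bar g,e)-L\Gamma_b[e^{1/4}]\big|\le L\chi_j[e]^{1/4},\qquad\langle\chi_j^2\rangle\le C\Big(\ln n+\frac\Lambda{N_j}\Big). \tag{C5}$$
Since the $N_j$ form a geometric sequence,
$$\Big\langle\Big(\sum_j\chi_j^{4/3}\Big)^{3/4}\Big\rangle+\sum_jj^{-1/4}\langle\chi_j\rangle\le C\big(J^{3/4}\sqrt{\ln n}+\sqrt\Lambda\big). \tag{C6}$$
After multiplication by $L$, this is negligible.

Finally, suppose that $g$ and $g+\varphi$ are 1-Lipschitz with values in $[0,t]$. Then $g,\bar g,g+\varphi,\bar g+\varphi$ all belong to $\mathcal P_{j-1}$, so
$$|W(g+\varphi,g)-W(\bar g+\varphi,\bar g)|\le2\omega_{j-1}(b/q). \tag{C7}$$
By (C3), the sum of these errors over $j$ is negligible.

## D. The light-cone constraint

The two lemmas of this section are deterministic. Put $\delta=1/\ln n$.

**Lemma 1.** *Let $g_j$ be the interpolation of a 1-Lipschitz function at the nodes of level $j$. Let $e_j$ be the mean of $(g_{j-1}'-g_j')^2$ on each block of level $j$. Then*
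$$\sum_{j=1}^J[e_j]\le1,\qquad\sum_{j=1}^J[e_j^{1/4}]\le(1+C\delta)\,2^{-1/4}J^{3/4}.$$

*Proof.* On each block of level $j$, the slope $g_j'$ is the mean of $g_{j-1}'$. Thus $[e_j]=[g_{j-1}'^2]-[g_j'^2]$, which gives the first bound.

Call a block *calm* if $e_j\le\delta^4/b$. On the other blocks, $e_j^{1/4}\le(b/\delta^4)^{3/4}e_j$. Their total contribution is therefore at most $(b/\delta^4)^{3/4}\le\delta J^{3/4}$.

Let $\psi(s)=\sqrt{1+\delta-s^2}$ and $\Psi_j=[\psi(g_j')]$. On $[-1,1]$ we have $\psi^2\ge\delta$ and $-\psi''\ge\psi^{-3}$. On a calm block the slope changes by at most $\delta^2$, by (C4), so $\psi$ changes by a factor $1+O(\delta)$. By Taylor's formula, the refinement lowers the mean of $\psi$ on that block by at least
$$(1-C\delta)\frac{e_j}{2\psi(g_j')^3}.$$
On the other blocks it does not raise the mean, by concavity. Hence
$$[e_j\psi(g_j')^{-3}\mathbf 1_{\rm calm}]\le2(1+C\delta)(\Psi_j-\Psi_{j-1}),\qquad[\psi(g_j')\mathbf 1_{\rm calm}]\le(1+C\delta)\Psi_{j-1}.$$
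Hölder's inequality gives
$$[e_j^{1/4}\mathbf 1_{\rm calm}]\le(1+C\delta)\big(2(\Psi_j-\Psi_{j-1})\Psi_{j-1}^3\big)^{1/4}\le(1+C\delta)\Big(\frac{\Psi_j^4-\Psi_{j-1}^4}2\Big)^{1/4}.$$
Sum over $j$, apply Hölder's inequality again, and use $\Psi_J\le\sqrt{1+\delta}$. $\square$

**Lemma 2.** *Start from a constant $g_J$, and put $j_0=\lceil\sqrt n\rceil$. For $j=J,\dots,j_0+1$, let $e_j$ be $(1-g_j'^2)^2/(2j)$ rounded down to a multiple of $1/q$. Let $g_{j-1}-g_j$ be any function admissible for $e_j$. Then every $g_j$ is 1-Lipschitz, $\|g_j-g_J\|_\infty\le\ell_J$, and*
$$\sum_{j>j_0}[e_j^{1/4}]\ge(1-C\delta)\,2^{-1/4}J^{3/4}.$$

*Proof.* Now take $\psi(s)=\sqrt{1-s^2}$ and $\Psi_j=[\psi(g_j')]$, so that $\Psi_J=1$. By (C4), step $j$ moves the curve by at most $\ell_j/2$, and these displacements sum to at most $\ell_J$.

Also by (C4), a slope $s$ changes by at most $n^{-1/8}(1-s^2)$. It therefore stays in $(-1,1)$, and $\psi''=-\psi^{-3}$ changes by a factor $1+O(n^{-1/8})$. The change of slope has mean zero on each block, so Taylor's formula gives
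$$\Psi_{j-1}\ge\Psi_j\Big(1-\frac{1+Cn^{-1/8}}{4j}\Big).$$
Iterating gives $\Psi_j\ge(1-C\delta)(j/J)^{1/4}$. Consequently
$$[e_j^{1/4}]\ge(2j)^{-1/4}\Psi_j-q^{-1/4}\ge(1-C\delta)(2J)^{-1/4}.$$
There are $J-j_0\ge(1-\delta)J$ such terms. $\square$

## E. Proof of the Proposition

For $h\in H$, interpolate the values $h(i)$ linearly, and let $h_j$ interpolate the result at the nodes of level $j$. Then $\|h-h_j\|_\infty\le2\ell_j$, and
$$W(h,0)=W(h,h_0)+\sum_{j=1}^JW(h_{j-1},h_j)+W(h_J,0). \tag{E1}$$
The first term is negligible uniformly in $h$, because a union bound gives
$$\big\langle\max_h|W(h,h_0)|\big\rangle\le C\sqrt{bL\ln|H|}\le CL(\sqrt b+\Lambda). \tag{E2}$$
We will also use
$$\Gamma_bJ^{3/4}=\gamma_bn^{3/4}\big(1+O(\ln n/n)\big). \tag{E3}$$

*Upper bound.* Apply Lemma 1 to the $h_j$, and round the budgets up to multiples of $1/q$. This adds at most one to each sum in the lemma. By (C5), (C7) and Hölder's inequality, for every $h$ the middle term of (E1) is at most
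$$(1+C\delta)2^{-1/4}L\Gamma_bJ^{3/4}+CL\Big(\sum_j\chi_j^{4/3}\Big)^{3/4}+2\sum_j\omega_{j-1}(b/q).$$
By (C6) and (E3), this is $2^{-1/4}\gamma_bLn^{3/4}$ up to negligible terms.

Replacing $w\int h$ by $w\int h_J$ costs at most $L$. It remains to show that
$$\Big\langle\max_h\Big(W(h_J,0)-w\int h_J\Big)\Big\rangle\le G_{\rm flat}+CL\Lambda. \tag{E4}$$
If $R=L$, then $h_J$ is within $\ell_J=L/2$ of the constant $h_J(0)$. Replacing it by that constant costs at most $\omega_J(1)+L$, and (C3) gives (E4).

Otherwise $R=t$ or $R=1/w$. Round $h_J$ down with $\rho=1$, at a cost of at most $\omega_J(1)$, and call the result $g$. In both cases $w\int g\ge(2R)^{-1}\int g-L$. For each fixed $g\ge0$,
$$\Big\langle\exp\Big(\frac{W(g,0)}R-\frac1{2R^2}\int g\Big)\Big\rangle=1 .$$
By (C2), the mean maximum of $W(g,0)-(2R)^{-1}\int g$ is then at most $R(CN_J+\Lambda)\le CL\Lambda$. Since $G_{\rm flat}\ge0$, this proves (E4).

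*Lower bound.* Let $g_J$ be the constant $y\in[\ell_J,t-\ell_J]$ that maximizes $W(y,0)-wLy$. By independence of increments, the mean of this maximum is at least
$$G_{\rm flat}-wL\ell_J-\sqrt{2L\ell_J}\ge G_{\rm flat}-2L.$$
Run the construction of Lemma 2, choosing at each step a function that attains $Y_j(\bar g_j,e_j)$. All the curves stay in $[0,t]$, and $[e_j]\le1/(2j)$. Equations (C5) and (C7) give
$$W(g_{j_0},g_J)\ge(1-C\delta)2^{-1/4}L\Gamma_bJ^{3/4}-L\sum_jj^{-1/4}\chi_j-2\sum_j\omega_{j-1}(b/q).$$
The right side is again $2^{-1/4}\gamma_bLn^{3/4}$ up to negligible terms.

Set $h(i)=\lfloor g_{j_0}(i)\rfloor$. Then $h\in H$ and $\|h_0-g_{j_0}\|_\infty\le4\ell_0$. Hence
$$|W(h,g_{j_0})|\le|W(h,h_0)|+\omega_0(4),$$
which is negligible by (E2) and (C3). Also $w\int h\le w\int g_J+L$. Evaluating the maximum in $G$ at this $h$ completes the proof of (C1). $\square$

## F. The amplitude and the proof of Eq. (7)

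*Existence.* Let $b$ be large and $b\le b'\le b^2$. Choose $n=b^8$, $w=e^{-n}$ and $t=L=\lceil e^n\rceil$. Then (C1) applies to both $b$ and $b'$, with the same $G$ and $G_{\rm flat}$. Subtracting gives
$$|\gamma_b-\gamma_{b'}|\le C(2+\gamma_b+\gamma_{b'})(\ln b)^{-1/4}.$$
Thus $\ln(1+\gamma_b)$ varies by at most $C(\ln b)^{-1/4}$ between $b$ and $b^2$. These errors decrease geometrically under repeated squaring. So $\gamma_b$ has a finite limit, and
$$2^{-1/4}\gamma_b=\kappa+O\big((\ln b)^{-1/4}\big). \tag{F1}$$

*Positivity.* We use nested triangles, as in Refs. [9,14]. Take $b=4^k$. On each 4-adic interval $I\subset[0,1]$ of generation $0,\dots,k-1$, let $T_I$ be the tent with slopes $\pm k^{-1/2}$. Its area is $A_I=k^{-1/2}|I|^2/4$, and the tents of its strict descendants have total area at most $A_I/3$.

For signs $\epsilon_I$, put $\varphi_\epsilon=\sum_I\epsilon_IT_I$. The derivatives of the tents are orthogonal, so $\int\varphi_\epsilon'^2=1$. If $\mathcal D$ is the family of maximal intervals at which $\epsilon$ and $\epsilon'$ differ, then
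$$\int|\varphi_\epsilon-\varphi_{\epsilon'}|\ge\frac43\sum_{I\in\mathcal D}A_I.$$
Compare with $X_\epsilon=\sum_I\sqrt{A_I/2}\,\zeta_{I,\epsilon}$. Here there is one independent standard Gaussian $\zeta$ for each $I$ and each assignment of signs to $I$ and its ancestors. Then
$$\langle(X_\epsilon-X_{\epsilon'})^2\rangle\le\frac43\sum_{I\in\mathcal D}A_I.$$
Choose the signs from the root downward, always taking the larger of the two available Gaussians, whose mean is $1/\sqrt\pi$. The Sudakov–Fernique inequality gives
$$\Gamma_{4^k}\ge\sum_I\sqrt{\frac{A_I}{2\pi}}=\frac{k^{3/4}}{\sqrt{8\pi}}.$$
Hence $\kappa>0$.

*Equation (7).* The quantity $G_{\rm flat}$ is the mean maximum of a standard Brownian motion with drift $-w$ over a time $Lt$. The reflection principle gives
$$G_{\rm flat}=w^{-1}\mathcal S\big(w\sqrt{Lt/2}\big).$$
Insert this, (C1) and (F1) into (4), with $w=|v|/\sigma_\pm$ and $\beta=(\ln R)^{-1/4}$. The two definitions of $\ln R$ differ by $O(1)$. Since $\mathcal S$ is increasing, replacing $\sigma_\pm$ by $\sigma$ in the bounds costs a factor $1+O(\beta)$. Finally,
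$$\ln|H|/\beta\le CL\big((\ln R)^{1/4}+\Lambda\big).$$
This proves Theorem 2(a).

## G. Divergence of the lag for $d\ge2$

Let $p^-_u$ be the law of $x_u$, for $u=(i,\tau)$, given the readings before time $\tau$. Put
$$Q_\tau=\Big\langle\sum_xp_u^-(x)^2\Big\rangle,$$
which does not depend on $i$. We bound it from both sides.

*Upper bound.* The relative entropy of any law with respect to a standard Gaussian is at least half the squared norm of its mean. Given the earlier readings, $a_{u,x}$ has mean $\mu p_u^-(x)$. The chain rule for relative entropy, Eq. (2) and Theorem 2(b) give
$$\frac{\mu^2}2\sum_{\tau=1}^tQ_\tau\le\frac{\langle\ln Z\rangle}V\le C+vt .$$
Since $t\ge1/v$, we have $Q_\tau\le Cv$ for some $\tau\le t$.

*Lower bound.* The lag is nondecreasing in $t$. Indeed, revealing the first layer of digits can only decrease each term of (10), and it leaves a copy of the model with $t-1$ layers.

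Draw a history from the posterior at time $\tau-1$, and let $h$ be the depth of its errors. Then $\langle h(j)\rangle\le\mathcal T$ at every site. Fix an integer $k\ge1$. If $h(j)>k$ for some $j$ with $|j-i|\le k+1$, then $h>k/2$ on the ball of radius $k/2$ around $j$. That ball fills a fraction at least $c$ of the ball of radius $2k+1$ around $i$. By Markov's inequality, this has probability at most $C\mathcal T/k$. Choose $k\le C(1+\mathcal T)$ to make the probability at most $1/2$.

Outside this event, the sampled history has the correct digits in the part of the past cone of $(i,\tau)$ at times up to $\tau-1-k$. The squared posterior probabilities of that list of digits therefore sum, on average, to at least $1/2$. The rest of the cone contains at most $(k+1)(2k+1)^d$ digits. The Cauchy–Schwarz inequality gives
$$Q_\tau\ge\tfrac12K^{-(k+1)(2k+1)^d}\ge e^{-C(1+\mathcal T)^{d+1}}.$$
Combining the two bounds gives $\mathcal T\ge c(\ln\frac1v)^{1/(d+1)}$ for small $v$, which completes the proof of Theorem 3. $\square$
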